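# Frequent Feedback Replicates Contracts in All-Pay Contests with Superlinear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an all-pay contest in which $n$ players, with finitely many possible values and a common convex cost, bid over many stages on a fine grid. The auctioneer observes the bids and controls only the interim feedback, which may be private and random. We compare this with contracts, under which the auctioneer dictates efforts, players can only comply or quit, and a highest bidder wins. If marginal cost is unbounded, then as feedback becomes frequent, sequential equilibria and incentive compatible contracts generate the same outcomes, up to closure. The equivalence fails whenever marginal cost is bounded. With unbounded marginal cost, the auctioneer's best equilibrium approaches three benchmarks. With identical players it approaches first-best effort, and public feedback suffices. With independent values and a cost that is linear up to the highest value, it approaches the optimal revenue among auctions that always sell. With many players and i.i.d. values, it approaches the optimum over all mechanisms.

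## 1 Introduction

The organizer of a contest often cannot change its rules. A promotion or a procurement award must go to the best performer, and nobody can be forbidden to work harder. What the organizer does control is what contestants hear about one another along the way. How much can be achieved with this instrument alone?

Goel, Yan, and Zeidel (2025) give a negative answer for a two-stage all-pay auction with two identical players and linear costs. Under the public policies they consider, every sequential equilibrium with pure first-stage bids yields the revenue of the static auction. They close by asking about convex costs and private types.

We answer both questions for the case of frequent feedback, with any number of players and no restriction on the feedback policy. Our benchmark is a *contract*. Under a contract the auctioneer collects reports, dictates every player's effort over time, disqualifies anyone who does not comply, and chooses the winner from among the highest bidders. Theorem 1 shows that feedback can approximate every incentive compatible contract if and only if marginal cost is unbounded. In that case, feedback design reduces to mechanism design.

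The gains can be large. Take $n$ identical players, a unit prize and cost $c(e)=e^2$. Without feedback, the symmetric equilibrium has total effort $2n/(n+1)$. With feedback, total effort approaches the first best, $\sqrt n$. Alternatively, let values be known and unequal, and let cost be linear up to the highest value and superlinear beyond it. The static auction raises at most the second-highest value. Feedback raises almost the highest value, however weak the other players are.

The proof builds on the sunk cost effect that Goel, Yan, and Zeidel identify off the equilibrium path: a rational player may end up spending more than the prize is worth. We show that feedback can produce this effect on the path and make it arbitrarily large. A player keeps bidding because, at each stage, the bidding is likely to end soon and he may then win. An auctioneer who occasionally starts such an escalation can also start one whenever a rival disobeys. The rival then cannot win at any acceptable cost, just as if she had been disqualified.

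All our positive results concern the existence of an equilibrium, as is usual in information design. They are limit results, and they assume that the auctioneer observes bids without noise.

### Literature review

Most work on feedback in contests studies two stages with noisy output (Aoyagi 2010; Ederer 2010; Goltsman and Mukherjee 2011; Mihm and Schlapp 2019). Aoyagi finds that silence is the best public policy when marginal cost is convex. Chen, Gao, Lu, and Wang (2026) find that convex costs favor nondisclosure in team contests. Hinnosaar (2024) studies disclosure when each player moves once. Ely, Georgiadis, Khorasani, and Rayo (2023) and Ely, Georgiadis, and Rayo (2026) allow general real-time feedback. In their models effort produces a random success, and the designer also chooses how to allocate the prize.

In static all-pay contests with convex costs, competition discourages effort (Fang, Noe, and Strack 2020). Letina, Liu, and Netzer (2023) obtain optimal contests by choosing the prizes and the contest success function. We hold both fixed. Pavlov (2023) shows that pre-play communication leaves payoffs unchanged in two-bidder all-pay auctions with independent values and no reserve price. Our auctioneer differs from his mediator in being able to react to bids.

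Our policies are mediators in the sense of Myerson (1986); see also Sugaya and Wolitzky (2021) and Makris and Renou (2023). Three ideas in the proof are borrowed:

- A punishment is credible if it is occasionally recommended on the path (Salcedo 2013; see also Rahman 2012).
- Undetectable deviations allow a Nash equilibrium to be made sequential (Sekiguchi 1997).
- An agent can be led on step by step (Shubik 1971; Ely and Szydlowski 2020).

These ideas do not tell us which punishments can be recommended in a contest with a deadline. Establishing that is the main step here (Proposition 1).

Section 2 sets out the model and Section 3 contains the results. Section 4 concludes. Omitted proofs are in the Appendix.

## 2 Model

### 2.1 Multi-stage all-pay auction

There are $n\ge2$ players and one prize. Player $i$ privately knows her value $v_i$, which lies in a finite set $V_i\subset(0,\infty)$. The common prior has full support on $\prod_iV_i$ and may be correlated. Complete information is the case of singleton sets. Let $\underline v$ and $\bar v$ be the smallest and largest possible values.

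The contest lasts one unit of time, divided into $T$ equal stages. Working at rate $e$ has flow cost $c(e)$, where $c:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $c(0)=0$. A bid $b_{it}$ in stage $t$ therefore costs $c(Tb_{it})/T$.

Bids in a stage are simultaneous. They are multiples of a unit $h>0$ and lie in $[0,\bar b]$, where $c(\bar b)>\bar v$. The cap excludes only bids that cost more than the prize. The highest total $b_i=\sum_tb_{it}$ wins, with ties broken uniformly. Player $i$'s payoff is
$$v_i\mathbf 1\{i\text{ wins}\}-\frac1T\sum_{t=1}^Tc(Tb_{it}).$$
*Revenue* is $\mathbb E\sum_ib_i$. Apart from the grid, the auction of Goel, Yan, and Zeidel is the case $n=T=2$, $v_i=1$, $c(e)=e$.

**Assumption 1.** The cost is superlinear: $c(e)/e\to\infty$ as $e\to\infty$.

Equivalently, marginal cost is unbounded. For $s\in(0,1]$ define
$$C_s(x)=s\,c(x/s),\qquad r_s(v)=s\,c^{-1}(v/s),$$
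and let $r_0=0$. By Jensen's inequality, adding $x$ to one's total in time $s$ costs at least $C_s(x)$, and $C_s(x)\ge c(x)$. Thus $r_s(v)$ bounds what can be added in time $s$ at cost $v$.

We write $o_h(1)$ for terms that vanish uniformly as $h\to0$ with $T$ fixed. Any multiple $x\le\bar b$ of $h$ can be added at cost $C_s(x)+o_h(1)$, by spreading it evenly over the stages.

The function $r_s(v)$ is nondecreasing in $s$. Since $r_{s-1/T}(v)\ge(s-1/T)\,c^{-1}(v/s)$, we have
$$r_s(v)-r_{s-1/T}(v)\le \frac{c^{-1}(v/s)}{T}\le r_{1/T}(v)\qquad(s\ge1/T).\tag{1}$$
Also $r_s(v)=ve/c(e)$ for $e=c^{-1}(v/s)$, so Assumption 1 gives
$$r_s(\bar v)\to0\quad\text{as }s\to0.\tag{2}$$

### 2.2 Feedback policy

The auctioneer commits to a *feedback policy*. After each stage $t<T$, the policy sends each player a signal from a finite set. The signals may depend on all past bids and on the auctioneer's private randomization. A player observes only her value, her bids and her signals. A policy is *public* if all players always receive the same signal.

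The auctioneer does not observe values, and players send no messages.

### 2.3 Attainable outcomes

Each policy defines a finite game, and we use sequential equilibrium (Kreps and Wilson 1982). An *outcome* specifies, for each value profile, the joint distribution of the players' totals, their costs, and the winner.

Two outcomes are *$\varepsilon$-close* if, for each value profile, they can be coupled so that the following sum is at most $\varepsilon$: the expected absolute differences in all totals and costs, plus the probability that the winners differ.

**Definition 1.** An outcome is *attainable* if for every $\varepsilon>0$, all sufficiently large $T$, and all $h$ sufficiently small given $T$, some feedback policy has a sequential equilibrium whose outcome is $\varepsilon$-close to it.

### 2.4 Contracts

**Definition 2.** A *contract* divides time into some number $K$ of equal periods and proceeds as follows.

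1. Players report their values.
2. A finite lottery, which depends on the reports, draws rates $e_{ik}\ge0$ and a winner. The winner must have a highest total $\frac1K\sum_ke_{ik}$.
3. At the start of period $k$, player $i$ learns $e_{ik}$ and nothing else. She either works at that rate, at cost $c(e_{ik})/K$, or quits. A player who quits forfeits the prize and bears no further cost.

The contract is *incentive compatible* if reporting truthfully and never quitting is a Bayesian Nash equilibrium.

A player may quit at once, so incentive compatibility includes interim participation. A contract rules out the deviations that normally drive all-pay competition. A loser cannot overtake the winner, and a winner cannot trim her effort.

## 3 Theoretical Results

### 3.1 Equivalence result

Without feedback, players spread their effort evenly, and the contest is a static all-pay auction with cost $c$, up to the grid. Our main result describes what feedback adds.

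**Theorem 1.**

1. *For every $T$, $h$ and feedback policy, every Nash equilibrium outcome is the outcome of an incentive compatible contract.*
2. *If Assumption 1 holds, the outcome of every incentive compatible contract is attainable.*
3. *If Assumption 1 fails, some incentive compatible contract has an outcome that is not attainable.*

Under Assumption 1, the attainable set is therefore the closure of the set of incentive compatible contract outcomes. The equilibria in part 2 do not rely on a choice of off-path beliefs, because no player ever sees evidence that a rival has deviated.

### 3.2 Equilibrium construction

We begin with all-pay auctions with head starts. A *fight* is the game that remains when values and current totals $y_1,\dots,y_n$ are commonly known, time $s>0$ is left, and there is no further feedback. A pure strategy is a sequence of bids, and payoffs exclude sunk costs. Following Siegel (2009), we call $y_i+r_s(v_i)$ player $i$'s *reach*. The next lemma adapts standard arguments for such games to the grid.

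**Lemma 1.** *Fix $T$ and $\eta>0$. For all small $h$, every Nash equilibrium of every fight has the following properties.*

*(a) Payoffs are nonnegative, and nobody finishes above her reach.*

*(b) At most one player has a payoff above $\eta$.*

*(c) If $z\ge\max_iy_i$ and two players have reach at least $z+\eta$, then at least two players each finish above $z$ with positive probability.*

Stages 1 and 2 will be used to communicate values and will leave all totals equal. We measure later totals from that common level. A *path* is a sequence of bids for stages $3,\dots,T$.

**Definition 3.** A *plan* consists of a finite lottery over states and a response rule. Each state assigns a path to every player. Just before each stage, every player is privately told her assigned bid.

If player $i$ is the first to depart from her instructions, and does so in stage $t$, the response rule may switch one other player to a *threat path* that agrees with his assigned path through stage $t$. The response depends only on the state, $i$ and $t$. A player who has departed is told nothing more.

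The auctioneer responds at most once. If several players depart first, it responds to the one with the lowest index.

Fix a value profile. A plan is *obedient* if, when the others obey, obeying is at least as good as any sequence of bids that departs now, after every history of instructions that has positive probability. A player learns nothing after departing, so obedience is then a best response. A plan is *closed* if every threat path for a player is also assigned to that player with positive probability by the lottery.

For a given value profile, let $S$ (strong) and $W$ (weak) be two players with the highest and second-highest values.

**Proposition 1 (Escalation).** *Suppose Assumption 1 holds. Fix a value profile, $\delta\in(0,1)$ and $R>0$, and put $\tau=\lfloor(1-\delta)T\rfloor$. The following holds for all large $T$ and all $h$ small given $T$.*

*For every sequence of bids $p=(p_3,\dots,p_\tau)$ with $p_t\le R/T$ and $\sum_tp_t>c^{-1}(\bar v)$, there is an obedient and closed plan in which, with positive probability, both $S$ and $W$ are assigned paths that begin with $p$.*

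Since $R$ is arbitrary, the cost of $p$ can be any multiple of the prize. The plan has three parts.

- In the *race*, $S$ and $W$ both follow $p$. After each stage the race ends with probability about one half, so its expected remaining cost is always small.
- In the *settlement*, $S$ builds a small lead. With small probability, $W$ is secretly told to build a larger one. This chance is what pays $W$ for racing.
- A *release* occurs rarely and sends the players into a fight. The highest bids in these fights supply the threats that enforce the race and the settlement.

These last threats are mild: they still leave $S$ about $v_S-v_W$. But they are enough to enforce one more step of the race, and the race as a whole is an arbitrarily severe threat.

We also need some slack in the contract. Call an incentive compatible contract *$\mu$-strict* if each type's equilibrium payoff exceeds, by at least $\mu$, both zero and her payoff from any false report combined with any quitting rule.

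**Lemma 2.** *For every incentive compatible contract and every $\varepsilon>0$, there is a contract with an $\varepsilon$-close outcome that is $\mu$-strict for some $\mu>0$.*

**Proof of Theorem 1.**

*Part 1.* Take $K=T$ and $e_{it}=Tb_{it}$. Draw the rates and the winner from their equilibrium distribution at the reported profile. Any report and quitting rule can be imitated in the contest: follow the reported type's strategy, and bid zero from the moment the rule says to quit. The imitation earns at least the contract payoff of that deviation. Hence the contract is incentive compatible.

*Part 3.* By convexity, $c(e)\le\kappa e$ for some $\kappa$. Consider the contract in which nobody works and player 1 wins. In an $\varepsilon$-close equilibrium, player 2 earns at most $\varepsilon\bar v$.

Let $x_0=\min\{\bar b,\underline v/(2\kappa)\}$. For small $h$, player 2 can replace her last bid by a grid point in $[x_0/2,x_0]$. This does not affect her rivals' bids. By Markov's inequality she wins with probability at least $1-2\varepsilon/x_0$, and her expected cost is at most $\varepsilon+\underline v/2$. For small $\varepsilon$ the deviation is profitable.

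*Part 2.* By Lemma 2, we may assume that the contract is $\mu$-strict. Let $e_0=c^{-1}(\underline v)$, and let $B$ be $e_0$ plus the largest rate in the contract. Choose $\theta\in(0,\frac12)$ and then, using (2), $\delta\in(0,\theta/8)$ such that
$$\theta\big(\bar v+3c(B)\big)\le\mu/2,\qquad r_{3\delta}(\bar v)<\theta e_0/3.$$
Put $R=2(B+c^{-1}(\bar v))/\delta$. Take $T$ large and then $h$ small. To bid *at rate $e$* means to bid $e/T$, rounded down to the grid.

*Step 1: the main plan.* Given reports $\hat v$, draw rates and a winner from the contract. Starting in stage 3, run $K$ blocks of $\lfloor(1-\theta)T/K\rfloor$ stages. In block $k$, player $i$ bids at rate $e_{ik}$. For the next $\lfloor\theta T/2\rfloor$ stages, the winner alone bids at rate $e_0$. All other bids are zero.

Bidding ends by stage $\tau_0=\lfloor(1-2\delta)T\rfloor$. All totals are at most $B$, and the winner leads by at least $\theta e_0/3$.

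*Step 2: responses.* Suppose player $i$ departs in a stage $t\le\tau_0$. Pick $j\in\{S,W\}\setminus\{i\}$, where $S$ and $W$ refer to $\hat v$. Let $p$ consist of $j$'s assigned bids through $\tau_0$, followed by bids at rate $R$ through $\tau=\lfloor(1-\delta)T\rfloor$. Its sum exceeds $B+c^{-1}(\bar v)$.

Let $E(\hat v,p)$ be the plan given by Proposition 1. Switch $j$ to a path that begins with $p$ and is assigned to him with positive probability in $E(\hat v,p)$. To win, player $i$ must now add more than $c^{-1}(\bar v)$. Her continuation payoff is therefore at most zero, whatever her value.

There is no response after $\tau_0$. At most $3\delta$ units of time then remain, so closing the winner's lead costs more than $\bar v$.

*Step 3: incentives in the main plan.* Suppose the others report truthfully and obey. Once the blocks are over, player $i$ knows whether she is the winner. Obeying is then optimal whatever her value, since the winner's remaining cost is at most $\theta\underline v$.

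During the blocks she has the same information as in the contract. By Step 2, departing within a block is no better than quitting at its start. It therefore suffices to consider reports and quitting rules.

Suppose such a strategy has winning probability $q$ and expected cost $\gamma$ in the contract. In the main plan it has the same winning probability, and its expected cost lies between $\gamma-3\theta c(B)$ and $(1-\theta)\gamma+\theta\underline vq$. Its payoff $u$ thus satisfies
$$(1-\theta)(v_iq-\gamma)\le u\le v_iq-\gamma+3\theta c(B).\tag{3}$$

The lower bound also holds for continuation payoffs at the start of each block. For a truthful player these are nonnegative in the contract, so she never gains by departing. By (3) and the choice of $\theta$, her truthful payoff exceeds by at least $\mu/2$ both zero and the payoff from any false report.

*Step 4: the policy.* Let $M=\max_i|V_i|$. A player reports her $\ell$-th smallest possible value by bidding $\ell h$ in stage 1 and $(M-\ell)h$ in stage 2. This costs $o_h(1)$. Nothing is announced after stage 1.

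Given reports $\hat v$, the auctioneer secretly runs the main plan with probability $1-\zeta$. Otherwise it runs one of the finitely many plans $E(\hat v,p)$ from Step 2, chosen uniformly. Here $0<\zeta\le\min\{\frac12,\mu/(8\bar v)\}$.

If a player's first two bids are not a valid report, the auctioneer substitutes an arbitrary report, runs the main plan, and treats her as having departed in stage 2. A rival then finishes above $c^{-1}(\bar v)$, so her overall payoff is at most zero.

After a truthful report, obedience is optimal in the main plan and in each $E(\hat v,p)$. It is therefore optimal in their mixture. In each $E(\hat v,p)$, a truthful player earns at least zero and any player earns at most $\bar v$. A false or invalid report thus loses at least
$$(1-\zeta)\mu/2-\zeta\bar v-o_h(1)>0.$$
Hence truthful reporting and obedience form a Nash equilibrium.

*Step 5: sequential equilibrium.* Whatever the others do, the instructions received by player $i$ are an initial segment of an assigned path or of a threat path. By Step 2 and closedness, that path is assigned to her with positive probability at some profile of reports containing her own.

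The prior has full support. So every information set of player $i$ has positive probability when the others conform and she takes the actions leading to it. Bayes' rule therefore determines all her beliefs. They are consistent, because Bayes' rule is continuous there and her own choice probabilities cancel.

When only $i$ deviates, the others stay at information sets where they have themselves conformed. We can therefore redefine each player's behavior after her own deviations, by backward induction against conforming rivals, without affecting anyone else's problem. Her remaining information sets have positive probability in equilibrium, and there sequential rationality follows from Step 4. This gives a sequential equilibrium with the same outcome.

Finally, the main plan has the contract's winner, and its totals and costs differ from the contract's by $O(\theta)$. In the other plans, totals and costs have bounds that do not depend on $h$. Choosing $\theta$ small, and $\zeta$ small given $T$, makes the outcome $\varepsilon$-close. ∎

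### 3.3 Public feedback

Suppose all values equal 1. Equilibrium payoffs are nonnegative, so expected costs sum to at most 1. By Jensen's inequality, revenue is at most $n\,c^{-1}(1/n)$. This is the first best, since the same bound applies to any mechanism with voluntary participation.

Theorem 1 shows that the bound is attainable. In this case a simple public policy is enough.

**Theorem 2.** *Suppose Assumption 1 holds and all values equal 1. The outcome in which every player works at the constant rate $c^{-1}(1/n)$ and wins with probability $1/n$ is attainable with public feedback policies.*

The policy sets a common pace and announces after each stage whether everyone has kept to it. Near the end, it draws one player at random to move slightly ahead. The first missed target starts a fight. Unlike Theorem 1, this construction uses point beliefs off the path, in the manner of the Cheapest Signal Beliefs of Goel, Yan, and Zeidel.

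For comparison, take $c(e)=e^2$, continuous bids and no feedback. The symmetric equilibrium has bid distribution $F(b)=b^{2/(n-1)}$ on $[0,1]$, and its revenue is $2n/(n+1)<2$. Theorem 2 gives $\sqrt n$ in the limit.

### 3.4 Optimal revenue with private values

Let $\Pi$ be the supremum of revenue over $T$, $h$, feedback policies and sequential equilibria. Under Assumption 1, Theorem 1 shows that $\Pi$ equals the supremum over incentive compatible contracts.

**Corollary 1.** *Suppose Assumption 1 holds, values are independent, and $c(e)=e$ for $e\le\bar v$. Then $\Pi$ is the optimal revenue among Bayesian incentive compatible, interim individually rational auctions that always allocate the prize. In particular, $\Pi=\max_iv_i$ under complete information.*

Without feedback, this contest is the textbook linear all-pay auction, because the curved part of $c$ is never used. Under complete information that auction raises at most the second-highest value (Baye, Kovenock, and de Vries 1996). With feedback, the auctioneer obtains the discrimination and ironing of Myerson's (1981) optimal auction. Only the reserve price is out of reach.

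In large contests, even the requirement that a highest bidder wins becomes harmless.

**Corollary 2.** *Suppose Assumption 1 holds and values are i.i.d. from a fixed distribution with finite support. Let $\Pi^*$ be the supremum of expected total effort over all Bayesian incentive compatible, interim individually rational mechanisms that impose efforts $b_i$ at cost $c(b_i)$ and allocate, divide or withhold the prize arbitrarily. Then $\Pi/\Pi^*\to1$ as $n\to\infty$.*

These mechanisms include every rank-order division of the prize, the instrument studied by Moldovanu and Sela (2001).

## 4 Conclusion

When marginal cost is unbounded, a player cannot make up much ground at the last moment. An auctioneer who gives frequent feedback then has time to answer a deviation, and sunk costs allow the answer to be as severe as disqualification. In the limit, feedback achieves what incentive compatible contracts achieve, and nothing more.

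Three questions remain open. The first is to describe the attainable set when marginal cost is bounded, so that last-stage deviations impose further constraints. The second is how much survives when the auctioneer observes effort with noise. The third is what feedback can guarantee in every equilibrium.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(a) A player can always bid zero.

(b) Suppose two players earn more than $\eta$. Let $x$ be the lowest final total that either of them uses, and suppose $i$ uses it. At $x$ she can win only in a tie with the other. Adding $h$ to one of her bids therefore at least doubles her winning probability, which gains more than $\eta$. By (a), her bids are at most $c^{-1}(\bar v)<\bar b$, so the increase is feasible and costs $o_h(1)$. This is a contradiction.

(c) Suppose at most one player ever finishes above $z$. She never finishes above $z+h$, since she could then lower a bid by $h$ and still win for sure. So any player $i$ with reach at least $z+\eta$ wins for sure by finishing in $(z+h,z+2h]$. Since $C_s$ is superadditive, this earns at least
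$$v_i-C_s\big(r_s(v_i)-\eta/2\big)-o_h(1)\ge c(\eta/2)-o_h(1).$$
There are two such players. This contradicts (b), applied with $c(\eta/2)/2$ in place of $\eta$. ∎

### A.2 Proof of Proposition 1

Write $w=v_W$. Let $s_t=(T-t+1)/T$ be the time left at the start of stage $t$, and let $\rho_t=r_{s_t}(w)$. Call the players other than $S$ and $W$ *third parties*.

**Constants.** Put $\sigma=c^{-1}(2w/\delta)+1$. By uniform continuity, we can choose $\lambda>0$ with $12\sigma\lambda<r_{\delta/2}(w)$ and
$$6\lambda\le\frac\delta2,\qquad 6\lambda\,c(2\sigma)\le\frac w8,\qquad C_s\big(r_s(w)-12\sigma\lambda\big)\ge\frac{3w}4\quad\text{for }s\in[\tfrac\delta2,1].\tag{4}$$
Choose $\alpha>0$ with
$$\alpha v_S\le w/8,\qquad 2\alpha v_S\le c(\sigma\lambda/4).\tag{5}$$
Using (2), take $T\ge1/\lambda$ so large that $\max\{r_{1/T}(w),1/T\}\le\sigma\lambda/4$ and
$$\frac{c(R)}T\le\frac{\alpha w}8,\qquad C_s\Big(r_s(w)-\frac\sigma T\Big)\ge w-\frac{\alpha w}4\quad\text{for }s\in[\tfrac\delta2,1].\tag{6}$$
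Put $\phi=\alpha w/(8Tv_S)$.

Take $h$ small enough that Lemma 1 holds with $\eta=1/T$ and that there is a feasible bid $a\in[\sigma/T,2\sigma/T]$. Let $m=\lceil\lambda T\rceil$ and $g=ma$, so that $\sigma\lambda\le g\le4\sigma\lambda$. None of these choices depends on $p$.

**The lottery.** Third parties bid zero until a release. The paths are generated as follows.

- *Race.* Starting in stage 3, $S$ and $W$ both bid $p_t$. After each race stage, unless there is a release, the settlement begins with probability $\frac12$. After stage $\tau$ this probability is 1.
- *Settlement.* Player $W$ is *lucky* with probability $\alpha$. Player $S$ bids $a$ for $2m$ stages, and a lucky $W$ bids $a$ for $3m$ stages. Both start at once, and all other bids are zero. Thus $S$ adds $2g$, while $W$ adds $3g$ or nothing.
- *Release.* Let $y_S,y_W$ be the assigned totals after stage $t$, and suppose there has been no release so far. A release after stage $t$ is *possible* if
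$$\rho_{t+1}\ge|y_S-y_W|+g/2.$$
In that case it occurs with probability $\phi$. All remaining bids are then drawn from a fixed Nash equilibrium of the fight at the current totals.

Call the race stages and the first $3m$ settlement stages *early*, and the remaining settlement stages *late*. At early stages, $s_{t+1}\ge\delta/2$ by (4). Hence (1) gives
$$\rho_t-\rho_{t+1}\le\frac{\sigma-1}{T}\ \text{ at early stages},\qquad \rho_t-\rho_{t+1}\le \frac g4\ \text{ at all stages}.\tag{7}$$

A release is possible after every early stage, because $\rho_{t+1}>3g$ and $|y_S-y_W|\le2g$. At late stages the gap $|y_S-y_W|$ is $g$ if $W$ is lucky and $2g$ otherwise. Two facts follow. Once a release is impossible, it stays impossible. And if a release is possible in the unlucky version of a settlement, it is also possible in the lucky version.

When a release after stage $t$ is possible, put
$$z=\min\{y_S,y_W\}+\rho_{t+1}-\frac1T\ \ge\ \max\{y_S,y_W\}+\frac g4.\tag{8}$$
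In the ensuing fight, both $S$ and $W$ have reach at least $z+1/T$. By Lemma 1(c), at least two players have equilibrium sequences that finish above $z$. Appending such a sequence to the player's assigned bids through stage $t$ gives a *high path*. Every high path has positive probability in the lottery.

**Responses.** There is no response after a release. Before a release, the response to a departure in stage $t$ is as follows.

- *By $S$, by $W$ in the race, or by a lucky $W$.* If a release after $t$ is possible, switch another player to a high path. Otherwise do nothing.
- *By a third party in the race.* Switch $S$ to a path of positive probability that begins with $p$.
- *By a third party or an unlucky $W$ in the settlement.* Consider the lucky version of the same settlement. If a release after $t$ is possible there, switch $S$ to a high path from that version. Otherwise do nothing.

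Case 6 below shows that $S$ has the high path required by the last response. His bids through stage $t$ are the same in both versions, so the switch is allowed. The plan is closed.

**Obedience.** It suffices to check obedience when players have extra information. Tell everyone whether a release has occurred and, if so, which fight is being played. Tell everyone whether and when the settlement began, and tell everyone but $S$ whether $W$ is lucky.

After a release, each assigned sequence is a best response in the fight, so obeying is optimal. Before a release, the prospect of one lowers an obedient player's continuation payoff by at most $T\phi v_S=\alpha w/8$, because fight payoffs are nonnegative. We now consider a stage $t$ before any release.

*Case 1: $W$ in the race.* The expected number of remaining race stages, including this one, is at most 2. By (4) and (6), obeying yields at least
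$$\tfrac78\alpha w-\tfrac28\alpha w-\tfrac18\alpha w=\tfrac12\alpha w.$$
To win after departing, she must add at least $\rho_{t+1}-1/T$, which is at least $\rho_t-\sigma/T$ by (7). By (6), departing yields at most $\alpha w/4$.

*Case 2: $S$, or a lucky $W$, at an early stage.* Player $S$ assigns probability $\alpha$ to $W$ being lucky. By (4)–(6), obeying gives either player $i$ at least
$$v_i-\alpha v_S-\tfrac18w-\tfrac38\alpha w\ge v_i-\tfrac12w.$$
To win after departing, the player must add at least $\rho_{t+1}-1/T-2g\ge\rho_t-3g$. By (4), departing yields at most $v_i-3w/4$.

*Case 3: a lucky $W$ at a late stage.* If no release is possible, obeying yields $w$, which is the maximum. Otherwise obeying yields at least $w-\alpha w/8$. By (8), winning after a departure requires adding $g/4$. By (5), departing then yields at most $w-2\alpha v_S$.

*Case 4: $S$ at a late stage.* Releases are weakly more likely when $W$ is lucky. His posterior $\alpha'$ that she is lucky is therefore at most $\alpha$.

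Suppose first that a release is possible in the unlucky version, and hence in both. Obeying yields at least $v_S-\alpha v_S-\alpha w/8\ge v_S-2\alpha v_S$. By (5) and (8), departing yields at most $v_S-2\alpha v_S$.

Suppose instead that no release is possible in the unlucky version. Obeying yields at least $(1-\alpha')v_S$. A departure that adds less than $g$ loses to a lucky $W$, so it yields no more than this. A departure that adds at least $g$ yields at most $v_S-2\alpha v_S$.

*Case 5: a third party in the race.* Obeying yields at least zero. After a departure, $S$ finishes above $c^{-1}(\bar v)$, so winning costs more than the prize.

*Case 6: a third party or an unlucky $W$ in the settlement.* Obeying yields at least zero. Measure totals from the level at which the race ended. This player's total is at most zero and her value is at most $w$. She therefore cannot gain if $S$ finishes above $\rho_t$.

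Suppose a release is possible in the lucky version. There $y_S\le y_W$, so
$$z=y_S+\rho_{t+1}-1/T\ge\rho_t.$$
The inequality follows from (7), since $y_S\ge\sigma/T$ at early stages and $y_S=2g$ at late ones. In that fight, third parties have reach at most $\rho_{t+1}\le z$. By Lemma 1(a), the two players with high paths must be $S$ and $W$. So the response is well defined, and it takes $S$ above $\rho_t$.

If no release is possible in the lucky version, the stage is late and $\rho_{t+1}<3g/2$. Then (7) gives $\rho_t<2g=y_S$, as required.

The plan is therefore obedient. With positive probability, the race lasts through stage $\tau$. ∎

### A.3 Proof of Lemma 2

Fix a nonempty finite set of positive numbers that contains no possible value and has a point between any two distinct values. Define an auxiliary contract with the same number of periods as the given one. Draw a player $i$, and a number $\pi$ from this set, uniformly.

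- If $i$'s report exceeds $\pi$, she alone works, at rate $c^{-1}(\pi/2)$ throughout, and she wins.
- Otherwise nobody works. She wins with probability $\frac12$, and a fixed other player wins with the remaining probability.

Given $(i,\pi)$, truthful compliance gives $i$ the payoff $\max\{v_i-\pi/2,\ v_i/2\}>0$. No report and quitting rule gives more. A false report gives strictly less whenever $\pi$ lies between it and $v_i$. When another player is drawn, $i$ does not work and her report is irrelevant. So the auxiliary contract is $\mu_0$-strict for some $\mu_0>0$.

Now run the auxiliary contract with probability $\beta$ and the given contract otherwise. The payoff of any strategy is the corresponding average of its payoffs in the two. The mixture is therefore incentive compatible and $\beta\mu_0$-strict. Let $\beta\to0$. ∎

### A.4 Proof of Theorem 2

**The policy.** Fix $\theta\in(0,1)$. Put $\sigma=c^{-1}(2/\theta)$ and
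$$\omega(d)=\max\big\{C_s(x+d)-C_s(x):\ s\in[\theta/2,1],\ 0\le x\le c^{-1}(1)\big\}.$$
Choose $\lambda>0$ such that
$$2\lambda\max\{1,c(2\sigma)\}\le\theta/2,\qquad 5\sigma\lambda\le\min\{\theta,\ \bar b-c^{-1}(1)\},\qquad \omega(5\sigma\lambda)\le1/4.$$
With these constants, define $a$, $m$, $g$ and $s_t$ as in A.2. By (2), $g>r_{1/T}(1)$ for large $T$.

Through stage $\tau=\lfloor(1-\theta)T\rfloor$, every player's *target* is to bid at rate $c^{-1}(1/n)$. The auctioneer then publicly draws a *leader* uniformly at random. Her target is $a$ for the next $m$ stages. All other targets are zero.

After each stage, the auctioneer announces whether all targets were met. At the first miss, it names the player if exactly one missed, and otherwise reveals all bids. It announces nothing afterwards.

**Strategies and beliefs.** Players meet their targets until the first miss. If a non-leader is named after the draw, the others believe that her bid tied her with the leader. Any other named player is believed to have bid her target plus $h$. These beliefs are consistent: let the trembles to these bids be infinitely more likely than other trembles.

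After the first miss, the players play a Nash equilibrium of the fight at the believed or revealed totals. A named player whose actual bid was different plays a best response. So does any player after her own deviation within the fight. It remains to check that nobody gains by missing first.

**A bound on fight payoffs.** Suppose $i$ is named after stage $t<T$. Let $u_i$ be her equilibrium payoff in the fight at the believed totals. Suppose a rival $j$ is believed to trail her by $d\ge0$, where either $d=0$, or $t\le\tau+m$ and $d\le g+h$.

Player $j$ can finish $h$ above the highest total that $i$ uses. He then wins at least as often as she does at that total. Hence $u_j\ge u_i-\omega(d)-o_h(1)$, and Lemma 1(b) gives
$$u_i\le\omega(d)+o_h(1).\tag{9}$$

Let $\hat b$ be the bid that $i$ is believed to have made. Suppose she actually adds $x$ from stage $t$ on. We may assume $x\le r_{s_t}(1)$. The equilibrium condition in the fight bounds her winning probability by $u_i+C_{s_{t+1}}((x-\hat b)^+)+o_h(1)$. Her continuation payoff is therefore at most
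$$u_i+C_{s_{t+1}}\big((x-\hat b)^+\big)-C_{s_t}(x)+o_h(1).\tag{10}$$
For $t\le\tau+m$ we have $s_{t+1}\ge\theta/2$. By uniform continuity, the difference of the two cost terms is then at most some $\xi_T$, with $\xi_T\to0$ as $T\to\infty$.

**Before the draw.** Meeting the targets yields at least $(1-\theta/2)/n-(1-\theta)/n=\theta/(2n)$. By (9) with $d=h$, and by (10), missing yields at most $\xi_T+o_h(1)$.

**The leader.** While she builds her lead, meeting the targets yields at least $\frac12$. Missing yields at most $\frac14+\xi_T+o_h(1)$. Afterwards, meeting the targets yields 1.

**A non-leader after the draw.** Meeting the targets yields zero. In stage $T$ she cannot gain, since $g>r_{1/T}(1)$. For $t<T$, (9) gives $u_i=o_h(1)$.

Write $s=s_t$. The believed bid $\hat b$ equals the leader's lead after stage $t$, and $\hat b\ge c^{-1}(1/s)/T$. This holds by the choice of $\sigma$ while the lead is being built, and by (1) afterwards.

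Adding $x<\hat b$ cannot win. If $\hat b\le x\le r_s(1)$, then $x/(sT)\le\hat b$, so
$$C_s(x)=\frac{c(x/s)}T+C_{s_{t+1}}\Big(x-\frac{x}{sT}\Big)\ge\frac{c(\sigma/T)}T+C_{s_{t+1}}(x-\hat b).$$
Thus (10) is negative for small $h$.

The assessment is therefore a sequential equilibrium for large $T$ and small $h$. Its totals and costs are within $O(\theta)$ of those in the theorem, and its winner is uniform. ∎

### A.5 Proof of Corollary 1

By convexity, $c(e)\ge e$ for all $e$. The revenue of an incentive compatible contract is therefore at most its expected total cost. Treating costs as payments turns the contract into an auction of the stated kind. This proves the upper bound.

Conversely, take an optimal such auction, with interim winning probabilities $Q_i$ and interim payments $P_i$. Each player's lowest type earns zero, since otherwise all her payments could be raised. That type's incentive constraints, together with individual rationality, give $0\le P_i(u)\le uQ_i(u)$ for every $u\in V_i$.

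Consider the one-period contract with the same allocation rule, in which a winner $i$ who reported $u$ works at rate $P_i(u)/Q_i(u)\le\bar v$ and nobody else works. Type $v_i$ earns at most $\max\{0,\ v_iQ_i(u)-P_i(u)\}$ by reporting $u$, and truthful compliance gives her auction payoff. So the contract is incentive compatible, and it has the auction's revenue. ∎

### A.6 Proof of Corollary 2

Let $f$ be the distribution of values and $f_0$ its smallest mass. Replacing each type's effort in a contract by the deterministic effort with the same expected cost shows that $\Pi\le\Pi^*$.

Take any mechanism. Let $Q(u)$ and $P(u)$ be the interim allocation and cost of type $u$, averaged over players. They satisfy the incentive and participation constraints, and $n\sum_uf(u)Q(u)\le1$. By Jensen's inequality, expected total effort is at most $n\sum_uf(u)\,c^{-1}(P(u))$.

Raising $P$ by a constant, we may assume that the lowest type earns zero. Then
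$$\underline v\,Q(u)\le P(u)\le\bar v/(nf_0).$$
Fix $K\ge2$ and put
$$\theta=1/K,\qquad \bar e=c^{-1}\big(\bar v/(nf_0)\big),\qquad \kappa=\theta\,c(\bar e/\theta).$$
As $n\to\infty$ we have $\kappa\to0$, so we may assume $\kappa<\underline v$. Let $Q'=(1-\theta)Q+q_0$, where the constant $q_0\ge\theta/n$ makes $n\sum_uf(u)Q'(u)=1$.

By Border (1991), $Q'$ is the interim allocation of a symmetric allocation rule if, for every set $A$ of types,
$$n\sum_{u\in A}f(u)Q'(u)\le1-(1-f(A))^n.$$
This holds with equality for the full set. For a nonempty proper subset, the left side is at most $1-\theta f_0$ and the right side is at least $1-(1-f_0)^n$. So for large $n$ such a rule exists, and it always allocates the prize.

Define a $K$-period contract with this allocation rule. In the first $K-1$ periods, a player who reported $u$ works at rate $c^{-1}(P(u)-\kappa Q(u))\le\bar e$. In the last period, the winner alone works, at rate $\bar e/\theta$. This adds $\bar e$ to her total at cost $\kappa$, so she has a highest total.

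Type $v$ who reports $u$ and never quits earns
$$(1-\theta)\big(vQ(u)-P(u)\big)+(v-\kappa)q_0.$$
This is maximized at $u=v$, where it is nonnegative. She learns nothing before the last period, so quitting earlier yields at most zero. Quitting in the last period does not pay, because $\kappa<\underline v$. The contract is therefore incentive compatible.

Since $c^{-1}$ is concave and $\kappa Q\le(\kappa/\underline v)P$, its revenue is at least
$$(1-\theta)(1-\kappa/\underline v)\,n\sum_uf(u)\,c^{-1}(P(u)).$$
Theorem 1 gives $\Pi\ge(1-\theta)(1-\kappa/\underline v)\,\Pi^*$. Let $n\to\infty$ and then $K\to\infty$. ∎
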